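# Fibre Learning over Surfaces: A Logarithmic Threshold and a Mass Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hypoelliptic diffusion maps treat correspondences between nearby data objects as parallel transports in a fibre bundle. We ask whether the connection can be learned when each correspondence carries independent noise. Let the base be a closed surface sampled at scale $h$, and let the structure group be compact, connected and semisimple, for instance $\mathrm{SO}(3)$. We prove that if the Fisher information in a disc of radius $h$ is less than a small multiple of $\log(1/h)$, then any two connections on the same bundle produce asymptotically indistinguishable data. On grids, a multiscale estimator shows that the logarithmic order is sharp. We also prove that, at every noise level, the information available for global registration decays exponentially with distance. This gives the mass gap that Polyakov's argument predicts for two-dimensional non-abelian spin glasses on the Nishimori line. Both impossibility results fail for $\mathrm{SO}(2)$.

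**Contents**

1. Introduction
2. Motivating the Noise Model
3. Fibre Learning with Noise: The Formulation
4. Fibre Learning on Closed Surfaces
5. Circle Bundles and the Nishimori Line
6. Discussion and Future Work

Appendix A. Preliminaries
Appendix B. Proofs of Theorems 4.1, 4.3 and 4.4

## 1. Introduction

Many data sets consist of objects that can be aligned with one another, such as images related by rotations or anatomical surfaces related by rigid motions. Alignments are reliable only between similar objects, and their composition around a cycle is seldom the identity. Vector diffusion maps [16] and Gao's *hypoelliptic diffusion maps* (HDM) [7, 8] explain this geometrically. The objects are fibres of a bundle, the alignments are parallel transports, and the inconsistency is holonomy. Gao calls the recovery of this structure *fibre learning*. Its flat case is global registration, also known as group synchronization [9].

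The consistency theorems of [7] assume that the alignments are exact, or that their errors are small compared with the bandwidth. In practice, the error of one alignment need not shrink when more objects are collected. Connection Laplacian methods tolerate certain kinds of noise [6], and one may hope that a large enough sample always compensates for a small error on each edge.

The closest earlier results concern flat connections on grids. Abbe, Massoulié, Montanari, Sly and Srivastava [2] proved that distant objects can be registered better than by chance in dimension at least three, provided the noise is small. They also showed that this is impossible in dimension two for certain continuous groups. Garban and Spencer [10] developed the positive result into a proof of symmetry breaking on the Nishimori line. The two-dimensional obstruction is of Mermin–Wagner type [11, 12]. Such arguments apply equally to $\mathrm{SO}(2)$, where holonomy remains visible and registration degrades only polynomially (Section 5.1).

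In this paper we show that non-commutative groups meet a much stronger obstruction. Over a surface, with bounded degree and any fixed noise level, no statistic can tell two connections apart in the large sample limit. The precision needed to overcome this is of order $\log(1/h)$. Moreover, registration degrades exponentially with distance. To our knowledge, neither indistinguishability nor exponential decay was previously known at low noise.

The mechanism is the one proposed by Polyakov [14] for non-abelian sigma models: fluctuations at each scale reduce the stiffness at the next. We identify the stiffness with a Fisher information, which is subadditive like the coarse-grained energies of homogenization theory [3]. The main new step is an exact identity (Lemma B.3) that turns subadditivity into a definite loss at every scale. Exponential decay then follows by combining information percolation [1, 15] with a cluster move in the spirit of [17]. The estimator in the converse direction uses Bałaban's block averaging [4].

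Section 2 motivates the model and Section 3 defines it. Section 4 states the main theorems. Section 5 treats circle bundles and spin glasses, and Section 6 lists open questions. Standard facts are collected in Appendix A, and the proofs are in Appendix B.

## 2. Motivating the Noise Model

Consider a two-parameter family of three-dimensional shapes, each stored in an arbitrary orientation. For each pair of similar shapes, an algorithm returns a rotation that aligns them approximately. As in [2], we model the errors as independent, and we assume that these comparisons are the only information about the orientations.

Suppose the shapes form an $n\times n$ grid and each error has variance $\sigma^2$. A loop of $n$ edges accumulates variance $n\sigma^2$. There are about $n$ parallel loops, so averaging them should leave variance $\sigma^2$, whatever the value of $n$.

This calculation is correct for planar rotations. Spatial rotations, however, must be expressed in a common frame before they are averaged, and that frame has to be estimated from the same data. Evidence from the middle of a region therefore reaches its boundary slightly misoriented, and some of it is lost. In two dimensions a comparable loss occurs at each of the $\log n$ scales.

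## 3. Fibre Learning with Noise: The Formulation

### 3.1. Basic Setup

Let $G$ be a compact connected semisimple Lie group, with the bi-invariant distance $d_G$ given by minus the Killing form. Let $M$ be a closed Riemannian surface, and let $A$ be a smooth connection on a principal $G$-bundle $P\to M$. The data are generated in three steps.

1. The *base graph* is a finite, possibly random, graph whose vertices are points of $M$. Each edge has an orientation, and $e=(x,y)$ is said to *start* at $x$.

2. Each vertex receives an independent uniform *frame* $\theta_x\in P_x$. Transporting $\theta_y$ to $x$ along the shortest geodesic gives $\theta_xR_e$, where $R_e\in G$ is the *true correspondence*. In a local trivialization,
$$R_e=\theta_x^{-1}U_e\theta_y,$$
where $U_e$ is the parallel transport.

3. Independently for each edge, we observe $Y_e$ with law $\kappa(\cdot\mid R_e)$. Here $\kappa$ is a known Markov kernel from $G$ to a standard Borel space.

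The *data* consist of the graph, including the positions of its vertices, and the variables $Y_e$. We write $\mathbb P_A$ for their law. The frames are not observed.

When $G$ acts on a fibre $F$, any similarity matrices built from the $Y_e$ are functions of the data. The same is then true of the graph hypoelliptic Laplacians and embeddings of [7].

### 3.2. Assumptions

Throughout, $h$ is small compared with the injectivity radius of $M$, and $H$ denotes the Hellinger distance.

**Assumption 3.1 (The Graph).**

1. Every edge has length at most $h$.
2. The expected number of edges starting in any disc of radius $h$ is at most $K$.
3. The sets of edges starting in regions at mutual distance more than $2h$ are jointly independent.

**Assumption 3.2 (The Noise).** For all $R,R'\in G$,
$$H\big(\kappa(\cdot\mid R),\kappa(\cdot\mid R')\big)^2\le\beta\,d_G(R,R')^2 .$$

Assumption 3.1 covers grids, deterministic nets and Poisson geometric graphs. Assumption 3.2 says that one observation has Fisher information $O(\beta)$. It covers $Y=ZR$ for any independent $Z$ with a smooth positive density, as well as images of finitely many landmarks observed with Gaussian noise. It excludes observations that are exact with positive probability.

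## 4. Fibre Learning on Closed Surfaces

Both impossibility results involve the length
$$\xi=\exp\big(C_*(1+K\beta)\big),$$
measured in units of $h$, where $C_*$ depends only on $M$ and $G$.

### 4.1. Learning the Connection

**Theorem 4.1 (Connections Are Indistinguishable).** *Under Assumptions 3.1 and 3.2, any two smooth connections $A,A'$ on $P$ satisfy*
$$\|\mathbb P_A-\mathbb P_{A'}\|_{\mathrm{TV}}\le C\,(\xi h)^{c}.$$
*Here $c>0$ depends only on $M$ and $G$, and $C$ depends also on $A$ and $A'$.*

Thus, if $K\beta$ is less than a small multiple of $\log(1/h)$, every test between $A$ and $A'$ is asymptotically no better than guessing. This holds even when one connection is flat and the other is strongly curved.

**Corollary 4.2.** *Fix $\kappa$. Let the vertices form a Poisson process of intensity $Np$, where $p$ is a fixed bounded density on $M$, and join all points at distance at most $h=\sqrt{k/N}$. There is $c>0$ such that, if $k\le c\sqrt{\log N}$, then $\|\mathbb P_A-\mathbb P_{A'}\|_{\mathrm{TV}}\to0$ for all $A,A'$.*

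Indeed, $K=O(k^2)$ for this graph, so $\xi h\to0$.

### 4.2. Global Registration

**Theorem 4.3 (Exponential Loss of Registration).** *There are $r_0,C>0$, depending only on $M$ and $G$, such that the following holds under Assumptions 3.1 and 3.2. Suppose $A$ is flat on the geodesic disc $D$ of radius $r\le r_0$ about a point $o\in M$. Let $x$ be a vertex within distance $h$ of $o$, selected using the graph alone. Let $\pi_x$ be the conditional law of $\theta_x$ given the data and all frames outside $D$. Then*
$$\mathbb E\,\|\pi_x-\mathrm{Unif}(P_x)\|_{\mathrm{TV}}\le C\exp\Big(-\frac r{\xi h}\Big).$$

If there is no such vertex, the distance on the left is taken to be zero. The connection is known in this theorem. Even so, the correspondence between $x$ and any vertex outside $D$ is almost uniformly distributed given the data.

### 4.3. The Order of the Threshold

Let $M$ be the flat unit torus, and let the graph be the nearest-neighbour $n\times n$ grid, with $n$ a power of $2$. Fix a smooth even bump function $\varphi$ supported in $[-1,1]$. For small $\sigma=\sigma_n$, let $Y_e=Z_eR_e$, where the $Z_e$ are independent with density proportional to $\varphi(d_G(Z,1)/\sigma)^2$. The square root of this density has gradient $O(1/\sigma)$ in $L^2$, so Assumption 3.2 holds with $\beta=O(\sigma^{-2})$.

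**Theorem 4.4 (The Logarithmic Threshold).** *There are constants $0<c<C$, depending only on $G$ and $\varphi$, such that as $n\to\infty$:*

*(i) If $\sigma^2\ge C/\log n$, then $\|\mathbb P_A-\mathbb P_{A'}\|_{\mathrm{TV}}\to0$ for all smooth connections $A,A'$ on $P$.*

*(ii) If $\sigma^2\le c/\log n$, then for every simple closed axis-parallel polygon $\Pi$ with dyadic corners, there is an estimator of the conjugacy class of the holonomy along $\Pi$ that is consistent for every smooth connection.*

The proofs of the three theorems are in Appendix B.

## 5. Circle Bundles and the Nishimori Line

### 5.1. Circle Bundles

The experiments in [7] use the unit tangent bundle of $S^2$, whose structure group is $\mathrm{SO}(2)$. Theorems 4.1 and 4.3 are false for this group.

Take a flat connection on the toroidal grid. Let the noise angles $z_e$ have the symmetric bump density above, supported in $[-\sigma,\sigma]$ for a fixed small $\sigma<\pi/4$. The observed holonomy of each grid square then determines the circulation of $z$ around it as a real number.

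Let $\alpha$ be the horizontal holonomy, and let $L_j$ be the sum of the noise along row $j$. The data determine $\alpha+L_0$ modulo $2\pi$, as well as every difference $L_j-L_0$. Hence they determine $\alpha+n^{-1}\sum_jL_j$, whose variance is at most $\sigma^2$ for every $n$.

Similarly, let $(i_e)$ be the unit electrical flow from $x$ to $y$ in a box. It differs from a path by a real combination of boundaries of squares. The data therefore determine $\theta_y-\theta_x+\sum_ei_ez_e$ modulo $2\pi$. The error satisfies
$$\mathbb E\cos\Big(\sum_ei_ez_e\Big)\ge\exp\Big(-\sigma^2\sum_ei_e^2\Big),$$
which decays only polynomially, since the effective resistance grows logarithmically.

### 5.2. An Excursion to Spin Glasses

Let $G=\mathrm{SO}(m)$ with $m\ge3$, or $G=\mathrm{SU}(m)$ with $m\ge2$. On a finite subgraph of $\mathbb Z^2$, take independent $Z_e\in G$ with density proportional to $\exp(\beta\operatorname{Re}\operatorname{tr}Z)$. Let $\langle\cdot\rangle_Z$ be the Gibbs average over spins $\tau_x\in G$ with weight
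$$\exp\Big(\beta\sum_{e=(x,y)}\operatorname{Re}\operatorname{tr}(Z_e^{*}\tau_x^{-1}\tau_y)\Big).$$
Using the same $\beta$ in both places defines the *Nishimori line* [10, 13].

**Corollary 5.1 (Mass Gap).** *There is $C=C(G)$ such that, for every $\beta>0$ and every finite subgraph,*
$$\mathbb E\,\big\|\langle\tau_x^{-1}\tau_y\rangle_Z\big\|\le C\exp\big(-e^{-C(1+\beta)}|x-y|\big).$$

*Proof.* Place the subgraph in the flat torus with a small mesh $h$, and put $Y_e=\theta_x^{-1}Z_e\theta_y$. Integration by parts bounds the Fisher information of this channel by $C\beta$. By Bayes' formula,
$$\mathbb E[\theta_x^{-1}\theta_y\mid Y]=\theta_x^{-1}\langle\tau_x^{-1}\tau_y\rangle_Z\,\theta_y .$$
The expected norm of the left side is at most $\mathbb E\|\mathbb E[\theta_x^{-1}\mid Y,\theta_y]\|$. A uniform element of $G$ has mean zero, so the claim follows from Theorem 4.3 with $o=x$ and $r=h|x-y|/2$. ∎

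## 6. Discussion and Future Work

Over a surface, learning a semisimple connection requires the information per neighbourhood to grow at least logarithmically as the sample is refined. Several questions remain.

1) *The Sharp Constant.* Theorem 4.4 locates the threshold up to a constant factor. We expect a sharp transition, governed by a one-loop computation as in [14].

2) *Random Graphs.* Our converse is proved only for grids. We do not know whether degree $C\sqrt{\log N}$ suffices in Corollary 4.2.

3) *Higher Dimensions.* In dimension $d$, the variable $W$ of Lemma B.3 can have variance of order $\ell^{d-2}$ at scale $\ell$. The losses given by our argument are then summable for $d\ge3$, in agreement with [2, 10]. Optimal rates for curved connections in these dimensions remain to be found.

4) *Other Models.* The proof uses compactness of $G$ and the Bayesian structure throughout. It does not cover diffeomorphism groups, or spin systems without disorder.

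## Appendix A. Preliminaries

### A.1. Hellinger Distance

We normalize $H(\mu,\nu)^2=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$. This distance dominates total variation, and it does not increase when information is discarded. Its square is jointly convex and is subadditive over independent coordinates. If a variable has the same law under $\mu$ and $\nu$, then $H^2$ is the average of the squared distances between the conditional laws.

For a smooth family of positive densities,
$$H(\mu_0,\mu_1)^2\le\frac14\int_0^1\mathbb E_{\mu_t}\big(\partial_t\log\mu_t\big)^2\,dt.\tag{A.1}$$
The *score* $\partial_t\log\mu_t$ of a marginal is the conditional expectation of the full score.

In proving Theorems 4.1 and 4.3, we may assume that $\kappa$ has a positive density that is smooth in $R$ with bounded logarithmic derivative. To see this, replace $\kappa(\cdot\mid R)$ by $\int p_t(Z)\kappa(\cdot\mid ZR)\,dZ$, where $p_t$ is the heat kernel of $G$. The new kernel has such a density with respect to $\int\kappa(\cdot\mid R)\,dR$. By convexity it satisfies Assumption 3.2 with the same $\beta$. As $t\to0$, the joint law of the graph, frames and observations converges in total variation.

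### A.2. Semisimple Groups

With our metric, $|X|$ is the Hilbert–Schmidt norm of $\operatorname{ad}X$. Hence, for an orthonormal basis $(u_a)$ of the Lie algebra $\mathfrak g$,
$$\sum_a[u_a,[u_a,X]]=-X,\qquad |[W,X]|\le|W|\,|X|.\tag{A.2}$$

The universal cover $\tilde G$ is a product of compact simple groups. Choose a non-central element of finite order in each factor, and let $\Gamma$ be the finite group they generate. A proper normal subgroup of a simple factor is central, so the conjugates of $\Gamma$ generate $\tilde G$. Their union is compact. By Baire's theorem and compactness, there is $m_G$ such that every element of $\tilde G$ is a product of at most $m_G$ conjugates of elements of $\Gamma$.

### A.3. Moment Inequalities

For independent centred variables $X_i$ and $p\ge2$, Rosenthal's inequality states that
$$\Big\|\sum X_i\Big\|_p\le C\sqrt p\,\Big(\sum\|X_i\|_2^2\Big)^{1/2}+Cp\,\Big(\sum\|X_i\|_p^p\Big)^{1/p}.\tag{A.3}$$
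If $\|X_i\|_q\le aq$ for all $q\ge1$, Bernstein's inequality gives
$$\Big\|\sum w_iX_i\Big\|_p\le Ca\big(\sqrt p\,|w|_2+p\,|w|_\infty\big).\tag{A.4}$$
If $|X_i|\le a$, Hoeffding's inequality gives the bound $Ca\sqrt p\,|w|_2$. See [5, Chapters 2 and 15].

## Appendix B. Proofs of Theorems 4.1, 4.3 and 4.4

### B.1. Loss of Information across Scales

We work in a chart, rescaled so that the unit of length is a suitable constant multiple of $h$. Edges then have length at most $1$. Edge sets starting in regions more than $1$ apart are independent, and on average at most $CK$ edges start in a unit square. Unless stated otherwise, expectations in this subsection refer to the trivial connection $U_e=1$.

Define the score $s_e\in\mathfrak g$ of an edge $e=(x,y)$ by
$$\langle s_e,u\rangle=\frac d{dt}\Big|_{t=0}\log\kappa\big(Y_e\mid\theta_x^{-1}e^{tu}\theta_y\big).$$
Given the graph and the frames, the scores are independent and centred, with $\mathbb E|s_e|^2\le4\beta\dim G$. Multiplying both $\theta_x$ and $\theta_y$ on the left by $g$, with $Y_e$ fixed, replaces $s_e$ by $\operatorname{Ad}_gs_e$.

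A *square of level $k\ge0$* is a half-open axis-parallel square $Q$ of side $\ell_k=5^{k+2}$, in any position. Let $E(Q)$ be the set of edges starting in $Q$. Their endpoints lie in the concentric closed square $Q^+$ of side $\ell_k+2$.

Call such an endpoint *inner* if it lies in $Q$ at distance more than $1$ from $\partial Q$, and *outer* otherwise. Every edge at an inner vertex belongs to $E(Q)$. Let $\mathcal F_Q$ be the $\sigma$-field generated by $E(Q)$, the observations on these edges, and the outer frames.

For $i=1,2$, put
$$X_Q^i=\frac1{\ell_k}\,\mathbb E\Big[\sum_{e=(x,y)\in E(Q)}(y-x)_i\,s_e\;\Big|\;\mathcal F_Q\Big].$$
Thus $\mathbb E|X^i_Q|^2$ is the Fisher information that $\mathcal F_Q$ carries about a constant connection form of size $1/\ell_k$. Choose $b_0=C_0(1+K\beta)$ so that every square satisfies
$$\mathbb E\sum_{e\in E(Q)}|s_e|^2\le b_0\operatorname{area}(Q).\tag{B.1}$$
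In particular, $\mathbb E|X_Q^i|^2\le b_0$.

**Lemma B.1.** *Let a square $B$ be tiled by squares $Q$ of a lower level, and let $\mathcal H$ be generated by the $\mathcal F_Q$. Then $\mathcal F_B\subset\mathcal H$. Suppose $T_Q$ is linear in the scores on $E(Q)$, with bounded coefficients determined by the positions of the edges. Then*
$$\mathbb E[T_Q\mid\mathcal H]=\mathbb E[T_Q\mid\mathcal F_Q].$$
*Given the graph and all outer frames, these conditional expectations are independent and centred.*

*Proof.* An outer vertex of $B$ is outer for each tile in whose edge set it occurs, which gives the inclusion. An inner vertex of one tile meets no edge of another. Hence, given the graph and all outer frames, the inner frames and observations of different tiles are independent. The conditional law in each tile depends only on its own edges and outer frames. Finally, $T_Q$ is centred even given all the frames. ∎

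We next pass from constant forms to gradients. For a smooth $\psi:Q^+\to\mathfrak g$, set
$$S_Q(\psi)=\mathbb E\Big[\sum_{e\in E(Q)}\langle s_e,\psi(y)-\psi(x)\rangle\;\Big|\;\mathcal F_Q\Big].$$

**Lemma B.2.** *Suppose $\mathbb E|X_Q^i|^2\le b_j$ for all squares of each level $j\le k$, where $b_{j+1}\ge b_j/2$. Then, for $Q$ of level $k$,*
$$\|S_Q(\psi)\|_2\le C\sqrt{b_k}\,\big(\ell_k\|\nabla\psi\|_\infty+\ell_k^2\|\nabla^2\psi\|_\infty\big),$$
*with $C$ depending only on $G$.*

*Proof.* Let $a$ be a $\mathfrak g$-valued one-form that is constant on each level $j$ tile of $Q$. There are $(\ell_k/\ell_j)^2$ tiles, and their contributions are orthogonal by Lemma B.1. Therefore
$$\Big\|\mathbb E\Big[\sum_e\langle s_e,a_x(y-x)\rangle\;\Big|\;\mathcal F_Q\Big]\Big\|_2\le C\ell_k\sqrt{b_j}\,\|a\|_\infty .$$

Let $a^j$ equal, on each level $j$ tile, the value of $d\psi$ at its centre. Then
$$a^0=a^k+\sum_{j<k}(a^j-a^{j+1}),\qquad\|a^j-a^{j+1}\|_\infty\le C\ell_j\|\nabla^2\psi\|_\infty .$$
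Moreover, $\psi(y)-\psi(x)-a^0_x(y-x)=O(\|\nabla^2\psi\|_\infty)$, and the contribution of this remainder is bounded using (B.1). Summing,
$$\|S_Q(\psi)\|_2\le C\ell_k\sqrt{b_k}\,\|\nabla\psi\|_\infty+C\ell_k^2\|\nabla^2\psi\|_\infty\sum_{j\le k}5^{j-k}\sqrt{b_j}.$$
Since $b_j\le2^{k-j}b_k$, the last sum is $O(\sqrt{b_k})$. ∎

Now let $B$ have level $k+1$, and write $\ell=\ell_k$. Its $25$ tiles consist of a central tile $Q_0$, a ring of $8$ tiles, and an outermost ring $\mathcal R$ of $16$ tiles. Let $\chi$ be a smooth cutoff with $|\nabla^j\chi|\le C\ell^{-j}$ for $j\le2$. We take it equal to $1$ on the concentric square of side $3.5\ell$, and to $0$ outside the one of side $4.5\ell$. Define
$$W=\sum_{Q\in\mathcal R}\mathbb E\Big[\sum_{e\in E(Q)}(\chi(y)-\chi(x))\,s_e\;\Big|\;\mathcal F_Q\Big]\in\mathfrak g .$$

**Lemma B.3.** *The variables $W$ and $X=X_{Q_0}^i$ are independent, and*
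$$\mathbb E[X\mid\mathcal F_B]=\mathbb E\big[\,[W,X]\,\big|\,\mathcal F_B\big].$$

*Proof.* The edge sets of $Q_0$ and of $\mathcal R$ are independent and share no vertex. This gives the first claim.

Condition on the graph. The frames and observations in $B$ have joint density $\rho=\prod_e\kappa(Y_e\mid\theta_x^{-1}\theta_y)$. For $u\in\mathfrak g$, consider the change of variables $\theta_x\mapsto e^{t\chi(x)u}\theta_x$, with all $Y_e$ fixed. It preserves Haar measure and has three further properties.

- It fixes every $\mathcal F_B$-measurable function, since $\chi$ vanishes at the outer vertices of $B$.
- It sends $X$ to $\operatorname{Ad}_{e^{tu}}X$. Indeed, $\chi=1$ on $Q_0^+$, so the density of this tile is unchanged while all its scores are rotated.
- At $t=0$, the derivative of $\log\rho$ is $\langle u,\tilde W\rangle$, where $\tilde W=\sum_e(\chi(y)-\chi(x))s_e$. Only edges of $\mathcal R$ contribute to this sum.

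For bounded $\mathcal F_B$-measurable $F$, the integral of $FX\rho$ is unchanged by the substitution. Differentiating at $t=0$ gives
$$\mathbb E\big[F\big([u,X]+\langle u,\tilde W\rangle X\big)\big]=0 .$$
Since $FX$ is $\mathcal H$-measurable, Lemma B.1 allows us to replace $\tilde W$ by $W$. Take $u=u_a$, apply $\operatorname{ad}u_a$, and sum over $a$. By (A.2), the result is $\mathbb E[F(-X+[W,X])]=0$. ∎

The central tile can thus be represented in two orthogonal ways. Averaging the two representations lowers the variance.

**Proposition B.4.** *There is a sequence $(b_k)$ satisfying the hypothesis of Lemma B.2 at every level, and a number $\xi_0\le\exp(C(1+K\beta))$, such that*
$$b_k\le(\xi_0/\ell_k)^c\qquad\text{whenever }\ell_k\ge\xi_0 .$$

*Proof.* Suppose $b_0,\dots,b_k$ have been found, and write $b=b_k$. Lemma B.2, applied to the functions $\chi u_a$, gives $\mathbb E|W|^2\le C_1b$ with $C_1=C_1(G)$. By Lemmas B.1 and B.3, for every real $\lambda$,
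$$5X_B^i=\mathbb E\Big[\sum_{Q\ne Q_0}X_Q^i+(1-\lambda)X+\lambda[W,X]\;\Big|\;\mathcal F_B\Big].$$

The terms inside the expectation are pairwise orthogonal. For the $X^i_Q$ this follows from Lemma B.1. The bracket is orthogonal to $X$ pointwise. It is orthogonal to the other $X^i_Q$ because $X$ is conditionally centred and independent of the other tiles.

By independence and (A.2), $\mathbb E|[W,X]|^2\le C_1b^2$. Hence
$$25\,\mathbb E|X_B^i|^2\le24b+(1-\lambda)^2b+\lambda^2C_1b^2 .$$
The choice $\lambda=1/(1+C_1b)$ shows that we may take
$$b_{k+1}=b_k-\frac{b_k}{25(1+C_1b_k)}.$$
This is at least $b_k/2$, so the induction continues.

Put $c_1=1/(25(1+C_1))$. While $b_k\ge1$, each step subtracts at least $c_1$, so this phase lasts at most $b_0/c_1$ steps. Afterwards $b_{k+1}\le(1-c_1)b_k$. Since $\ell_k=5^{k+2}$, the bound follows. ∎

For a smooth $g:Q^+\to G$, let $\mathbb P_Q^g$ be the law of the variables generating $\mathcal F_Q$ when $U_e=g(x)^{-1}g(y)$. Every constant $g$ gives the same law $\mathbb P_Q^1$. With $\omega=(dg)g^{-1}$, put
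$$\|g\|_Q=\sum_{j=0}^2\ell_k^{j+1}\|\nabla^j\omega\|_\infty .$$

**Lemma B.5.** *For $Q$ of level $k$, we have $H(\mathbb P_Q^g,\mathbb P_Q^1)\le C\sqrt{b_k}\,\|g\|_Q$.*

*Proof.* Let $z$ be the centre of $Q$, and set
$$g_t(x)=g(z+t(x-z)),\qquad\psi_t(x)=(\partial_tg_t)g_t^{-1}=\omega_{z+t(x-z)}(x-z).$$
Fix $t$. In the frames $\tilde\theta_x=g_t(x)\theta_x$, the model given by $g_t$ is the trivial model, and $\mathcal F_Q$ is unchanged. With the original frames held fixed,
$$\partial_tR_e=\tilde\theta_x^{-1}\big(\psi_t(y)-\psi_t(x)\big)\tilde\theta_y .$$
The score of $\mathbb P_Q^{g_t}$ therefore has the law of $S_Q(\psi_t)$. Lemma B.2 bounds its norm by $C\sqrt{b_k}\,\|g\|_Q$, and (A.1) completes the proof. ∎

### B.2. Proof of Theorem 4.1

We may assume that $K\beta\le\xi_0$ and that $\xi_0h$ is small. Choose $k$ with $\ell_k$ within a factor $5$ of $(\xi_0/h)^{1/2}$, and put $\eta=\ell_kh$.

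Fix a smooth triangulation of $M$ in which each triangle lies in a chart trivializing $P$. Tile each rescaled chart by squares of level $k$, and keep those squares for which $Q^+$ lies inside the triangle. There are $O(\eta^{-2})$ of them. All remaining edges start within distance $C\eta$ of the sides of the triangles, so their expected number is $O(K\eta h^{-2})$.

Reveal the frames at all vertices that are not inner. Given these frames and the graph, the observations in different squares and on the remaining edges are independent. The transports of $A$ and $A'$ along any edge differ by $O(h)$. Writing $\mathbb P_{Q,A}$ for the law of the variables generating $\mathcal F_Q$ under $A$, we obtain
$$H(\mathbb P_A,\mathbb P_{A'})^2\le\sum_QH(\mathbb P_{Q,A},\mathbb P_{Q,A'})^2+CK\beta\eta .$$

On each square, $A$ is nearly flat. Let $g(x)$ be its transport along the segment from $x$ to the centre of $Q$. Smoothness of $A$ gives $\|g\|_Q\le C\eta$. An edge and the two segments from its endpoints bound a region of area $O(\eta h)$, so
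$$d_G\big(U_e,\,g(x)^{-1}g(y)\big)\le C\eta h .$$
The square contains $O(K\ell_k^2)$ edges on average. Assumption 3.2 therefore gives $H(\mathbb P_{Q,A},\mathbb P_Q^g)^2\le CK\beta\eta^4$, while Lemma B.5 gives $H(\mathbb P_Q^g,\mathbb P_Q^1)^2\le Cb_k\eta^2$.

The same bounds hold for $A'$. Summing over the squares,
$$H(\mathbb P_A,\mathbb P_{A'})^2\le C(b_k+K\beta\eta)\le C\big((\xi_0h)^{c/2}+(\xi_0^3h)^{1/2}\big).$$
The theorem follows once $C_*$ is large enough that $\xi\ge\xi_0^3$. ∎

### B.3. Proof of Theorem 4.3

Trivialize $P$ over $D$ by parallel frames, so that $U_e=1$ there, and rescale with $o$ as the origin. Tile the plane by squares of side $\ell=\ell_k$ with corners in $\ell\mathbb Z^2$, where $k$ will be chosen below. Let $\Gamma\subset\tilde G$ be the finite group from Appendix A.2. Elements of $\tilde G$ act on frames through the projection to $G$.

*Step 1: Interpolating labels.* To each labelling $\gamma:\ell\mathbb Z^2\to\Gamma$ we associate a smooth map $g_\gamma:\mathbb R^2\to\tilde G$ with the following properties.

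- (a) $g_\gamma=\gamma_v$ within distance $\ell/4$ of each corner $v$.
- (b) On $Q^+$, the map depends only on the four labels of $Q$. Multiplying all four on the left by $u\in\Gamma$ multiplies the map on the left by $u$. Equal labels give a constant map.
- (c) $\|g_\gamma\|_Q\le C(G)$.

For each $w\in\Gamma$, fix a smooth path $p_w$ from $1$ to $w$ that is constant on $[0,\frac13]$ and on $[\frac23,1]$, with $p_1\equiv1$. On the strip of half-width $\ell/4$ along the side from $v$ to $v'=v+\ell e_i$, put
$$g_\gamma(x)=\gamma_v\,p_{\gamma_v^{-1}\gamma_{v'}}\big((x-v)_i/\ell\big).$$
These definitions agree near the corners. Since $\tilde G$ is simply connected, they extend smoothly over the middle of each square.

Choose one extension on the unit square for each of the finitely many patterns whose first label is $1$, taking the constant extension for the constant pattern. Obtain all others by scaling and left multiplication. This gives (a)–(c).

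*Step 2: Open and closed squares.* Let the labels be independent and uniform on $\Gamma$. In $D$, generate the frames as $\theta_x=g_\gamma(x)\theta'_x$, with independent uniform $\theta'_x$. These frames have the correct joint law.

Let $\mathcal Q$ be the set of tiles in the window $[-L\ell,L\ell)^2$, where $L$ is the largest integer for which all their enlargements $Q^+$ lie in $D$. We may assume $L\ge1$, since otherwise the theorem is trivial. Condition on the graph, on the frames outside $D$, and on $\theta'$ at all vertices of $D$ that are not inner to a tile of $\mathcal Q$.

Given $\gamma$, the observations in different tiles $Q\in\mathcal Q$ are independent, with densities $f_Q(\cdot\mid\gamma)$. By (b), each density depends only on the four labels of $Q$, and it is invariant under their simultaneous left multiplication.

Put $f_Q^0=\min_\gamma f_Q(\cdot\mid\gamma)$. Attach a state to each tile, so that its state and observations have joint density $f_Q^0$ on the state *closed* and $f_Q-f_Q^0$ on the state *open*. The conditional probability of being open is $1-\int f_Q^0$, which does not depend on $\gamma$. Averaging over the conditioning and using Lemma B.5,
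$$\mathbb P(Q\text{ is open})\le\sum_{\gamma\in\Gamma^4}\|\mathbb P_Q^{g_\gamma}-\mathbb P_Q^1\|_{\mathrm{TV}}\le C\sqrt{b_k}.$$
By Proposition B.4, this is at most $(8e)^{-4}$ for some $k$ with $\ell\le C\xi_0$. Fix such a $k$.

*Step 3: Percolation.* Let $\mathcal C$ consist of $o$ and all corners joined to it by chains of open tiles, where consecutive tiles share a corner. If $\mathcal C$ reaches the boundary of the window, there is a self-avoiding chain of $L$ open tiles starting at $o$.

There are at most $8^L$ possible chains. Each contains at least $L/4$ pairwise non-touching tiles, and the states of such tiles are independent. Hence $\mathcal C$ reaches the boundary with probability at most $e^{-L}$.

*Step 4: Rotating the cluster.* Fix $u\in\Gamma$. On the event that $\mathcal C$ does not reach the boundary, multiply every label in $\mathcal C$ by $u$, keeping the states and observations fixed. This bijection preserves the conditional joint law of labels, states and observations, for three reasons.

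- The density of a closed tile does not involve the labels.
- An open tile has either all or none of its corners in $\mathcal C$.
- Edges starting outside the window involve only labels on or beyond its boundary.

The selected vertex $x$ lies within distance $1$ of $o$, so it is not inner. By (a), the bijection replaces $\theta_x$ by $u\theta_x$. Let $\mathcal D$ denote the data together with the frames outside $D$. We conclude that
$$\big\|\mathrm{Law}(\mathcal D,\theta_x)-\mathrm{Law}(\mathcal D,u\theta_x)\big\|_{\mathrm{TV}}\le e^{-L}.$$

Conjugating the construction in Step 1 preserves (a)–(c), so the same bound holds for every conjugate of $u$. By Appendix A.2 and the triangle inequality, it holds for all $u\in G$ with right side $m_Ge^{-L}$. Averaging over $u$ gives
$$\mathbb E\|\pi_x-\mathrm{Unif}(P_x)\|_{\mathrm{TV}}\le m_Ge^{-L}.$$
Finally, $L\ge cr/(\xi_0h)-2$, and enlarging $C_*$ completes the proof. ∎

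### B.4. Proof of Theorem 4.4

Part (i) follows from Theorem 4.1, since $\xi=O(\sqrt n)$ when $C$ is large. For part (ii) we use block averaging. Lengths are measured in grid steps until the last part of the proof.

*The estimator.* Sites of level $k$ are the points of $2^k\mathbb Z^2$, and edges of level $k$ join neighbouring sites. The *block* of a site $v$ is $v+[0,2^k)^2$. Define
$$\operatorname{Mean}(g_1,\dots,g_4)=g_1\exp\Big(\tfrac14\sum_j\log(g_1^{-1}g_j)\Big),$$
where $\log$ is set to zero outside a small ball about $1$. This mean commutes with left and right multiplication.

Start with $Y^0=Y$. The block of a site $v$ of level $k+1$ contains four sites $z$ of level $k$. Let $T_z$ be the product of $Y^k$ along the path from $v$ to $z$ that moves first horizontally and then vertically. For $v'=v+2^{k+1}e_i$, put
$$Y^{k+1}_{vv'}=\operatorname{Mean}_z\big(T_z\,Y^k_{zz'}\,Y^k_{z'z''}\,T_{z''}^{-1}\big),\qquad z'=z+2^ke_i,\quad z''=z+2^{k+1}e_i .$$
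This rule commutes with changes of frame. It uses only the observations in the blocks of $v$ and $v'$.

*The noise recursion.* Consider first the trivial connection. The noise is conjugation invariant, so $Y_{xy}=\theta_x^{-1}\exp(\zeta^0_{xy})\theta_y$, where the $\zeta^0_e$ are independent, have $\operatorname{Ad}$-invariant laws, and satisfy $|\zeta_e^0|\le\sigma$.

Suppose that $Y^k_e=\exp\zeta^k_e$ in some choice of frames, with all relevant $|\zeta^k_e|$ at most a small constant $\delta$. In these frames set $m_v=\operatorname{Mean}_zT_z$ and
$$\zeta^{k+1}_{vv'}=\log\big(m_v^{-1}Y^{k+1}_{vv'}m_{v'}\big).$$
The terms $T_z$ cancel to first order, so
$$\zeta^{k+1}=\mathsf L\zeta^k+N^k,\qquad(\mathsf L\zeta)_{vv'}=\tfrac14\sum_z(\zeta_{zz'}+\zeta_{z'z''}).\tag{B.2}$$
Here $N^k_{vv'}$ is a fixed smooth $\operatorname{Ad}$-equivariant function of the variables $\zeta^k_e$ in the two blocks, with no constant or linear term.

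Let $a$ be the largest norm among these variables, and set $N^k_{vv'}=0$ when $a>\delta$. Then (B.2) defines $\zeta^k$ at every level, and it describes the estimator as long as no variable exceeds $\delta$. If $N^{k}_{(2)}$ denotes the quadratic Taylor term, then
$$|N^k|\le C\min(a,\delta)^2,\qquad|N^k-N^k_{(2)}|\le C_\delta a^3 .\tag{B.3}$$

**Lemma B.6.** *There are constants $\delta,\Lambda,c>0$ such that, for small $\sigma$ and all $k\le c\sigma^{-2}$,*
$$\|\zeta^k_e\|_p\le\Lambda\sigma\sqrt p\qquad\text{for }4\le p\le p_0:=\delta^2/(\Lambda\sigma)^2 .$$

*Proof.* Write $\mu=\Lambda\sigma$. Constants denoted $C$ do not depend on $\delta$ or $\Lambda$.

All variables in (B.2) have $\operatorname{Ad}$-invariant laws, so they are centred, by semisimplicity. Variables on edges of the same level with no common site are jointly independent. Thus each level splits into boundedly many independent families. The operator $\mathsf L^r$ averages sums along $4^r$ straight paths of $2^r$ edges, so its kernel has at most $2\cdot4^r$ nonzero entries in each row, each at most $2^{-r}$.

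The claim holds for $k=0$. Assume it for all $j<k$. Since $\delta\le\mu\sqrt p$ for $p\ge p_0$, (B.3) gives $\|N^j\|_p\le C\mu^2p$ for all $p\ge1$. By (A.4),
$$\|\mathsf L^rN^j\|_p\le C\mu^2\big(\sqrt p+2^{-r}p\big).\tag{B.4}$$

We first bound the third and second moments. Put $V_j=\mathsf L^{k-j}\zeta^j$. With $r=k-j-1$,
$$V_j=\mathsf L^r(\mathsf L\zeta^j),\qquad V_{j+1}=V_j+\mathsf L^rN^j .$$
Let $t_j$ be the largest absolute value of a mixed third moment of the coordinates of $\zeta^j$.

Expand the change in a third moment from $V_j$ to $V_{j+1}$. By centring and independence, only $O(4^r)$ terms are nonzero. Each has coefficient at most $2^{-3r}$ and contains a factor $N^j$. The change is therefore $O(2^{-r}\mu^4)$. The same count bounds the third moments of $V_0$ by $C2^{-k}\sigma^3$. Summing over $j$,
$$t_k\le C(2^{-k}\sigma^3+\mu^4),$$
and the corresponding bound holds at every lower level.

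For the second moment, there are $O(4^r)$ nonzero terms with coefficients at most $4^{-r}$. By (B.3), the covariance of $\mathsf L\zeta^j$ and $N^j$ is at most $Ct_j+C_\delta\mu^4$. Hence
$$\mathbb E|V_{j+1}|^2-\mathbb E|V_j|^2\le Ct_j+C_\delta\mu^4 .$$
If $cC_\delta\Lambda^4\le1$, summation gives
$$\mathbb E|\zeta^k_e|^2\le C\sigma^2+C_\delta k\mu^4\le C'\sigma^2,\tag{B.5}$$
and again the same holds at lower levels. The constant $C'$ does not depend on $\Lambda$.

We now close the induction. Let $q=\min(k,\lceil\sigma^{-1/2}\rceil)$, and write
$$\zeta^k=\mathsf L^q\zeta^{k-q}+\sum_{r<q}\mathsf L^rN^{k-1-r}.$$
If $q=k$, Hoeffding's inequality bounds the first term in $L^p$ by $C\sigma\sqrt p$. Otherwise, (A.3) and (B.5) bound it by $C\sigma\sqrt p+Cp\,2^{-q/2}\mu\sqrt p$, since $p\ge4$. In the latter case $p_02^{-q/2}\to0$ as $\sigma\to0$.

By (B.4), the sum has norm at most $C\mu^2(q\sqrt p+p)$. Since $\mu\sqrt p\le\delta$ and $q\mu\to0$, we obtain
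$$\|\zeta^k_e\|_p\le\mu\sqrt p\,\big(C/\Lambda+C\delta+o(1)\big),$$
where the last term tends to zero with $\sigma$, uniformly in $k$ and $p$. Choose $\delta$ small, then $\Lambda$ large, and then $c$ small. This closes the induction. ∎

Markov's inequality with $p=p_0/e^2$ gives $\mathbb P(|\zeta_e^k|>\delta)\le\exp(-c_2\sigma^{-2})$. There are at most $3n^2$ edges over all levels. If $\sigma^2\log n$ is below a small constant, the lemma applies at every level, and with probability tending to one no variable exceeds $\delta$.

*Completion of the proof.* Return to the unit torus, and note that $\sigma\to0$. If $\sigma^{3/4}\le1/n$, multiply the observations along $\Pi$. Up to conjugation, the error is $O(n\sigma)=O(\sigma^{1/4})$.

Otherwise, choose $k$ such that $\varepsilon=2^k/n$ is within a factor $2$ of $\sigma^{3/4}$. For large $n$, the polygon consists of $O(1/\varepsilon)$ edges of level $k$. Our estimator is the product of the $Y^k_e$ along $\Pi$, with inverses on reversed edges. It uses only observations within distance $2\varepsilon$ of $\Pi$.

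Suppose first that the transports are flat in this neighbourhood. On two adjacent blocks we can work in parallel frames, which are unique up to a constant. The element $m_v$ depends only on the block of $v$ and is equivariant under constant conjugation, so these local descriptions agree. With probability tending to one, it follows that
$$Y^k_{vv'}=\lambda_v^{-1}\exp(\zeta^k_{vv'})\,U_{vv'}\,\lambda_{v'}$$
for some $\lambda_v\in G$. Here $U_{vv'}$ is the true transport, and $|\zeta^k_{vv'}|$ is distributed as in Lemma B.6. By bi-invariance, a conjugate of the estimator lies within $\sum_e|\zeta^k_e|$ of the holonomy. This sum has expectation $O(\sigma/\varepsilon)=O(\sigma^{1/4})$.

For a general connection, fix a Lipschitz retraction of a neighbourhood of $\Pi$ onto $\Pi$. For $e=(x,y)$, define $U'_e$ by transporting from $y$ to its image, then along the image of the edge, and then back to $x$. The transports $U'$ are flat, and they have the same holonomy along $\Pi$ as $U$.

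The curvature is bounded, so $d_G(U_e,U'_e)\le C\varepsilon/n$. The estimator uses $O(\varepsilon n^2)$ edges. By Assumption 3.2, the squared Hellinger distance between the laws of their observations under $U$ and $U'$ is at most
$$C\sigma^{-2}\cdot\varepsilon n^2\cdot(\varepsilon/n)^2=O(\sigma^{1/4}).$$
Consistency under $U'$ therefore implies consistency under $U$. ∎
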